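# Calibrated Noise Is Enough: Adaptive Counting Queries Simulate Every Private Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

The oldest way to obtain differential privacy is to release sums over the records, plus data-independent noise scaled to their sensitivity. Lower bounds for one round of queries, or for Gaussian noise, suggest that this interface is far weaker than general differential privacy. We show that for learning it is equally powerful, up to polynomial factors in sample complexity. We start from independent Laplace or Gaussian noise and add to some coordinates a one-bit function of earlier coordinates. The resulting noise can be drawn before the data exist, and it is private against every adaptive analyst. With it, counting queries simulate any differentially private algorithm on i.i.d. data, with overhead polynomial in its sample size and output length. For parities, an arbitrarily small Lipschitz perturbation of continuous Gaussian noise gives a polynomial-time learner. Both adaptivity and dependence within the noise are necessary. In particular, under independent noise of any distribution, learning $d$-bit parities from counting queries takes $2^{\Omega(\sqrt{d\log d})}$ records or queries.

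## 1. Introduction

Much of private machine learning reaches its data through one interface. An analyst chooses a function, a curator sums it over the records, and the sum is published with added noise [1, 2]. DP-SGD [3] uses this interface, as do its variants with correlated noise [4]. The curator never has to inspect what the analyst is computing: once each record's contribution is clipped, privacy follows from the noise distribution alone.

The strongest results in private learning use other tools. The exponential mechanism [5] selects among $k$ candidates from $O(\log k)$ records, and $d$-bit parities can be learned privately from $O(d)$ records [6]. In both cases the curator runs a nonlinear computation on the raw data.

There is considerable evidence that noisy sums cannot replace such computations:

- For a fixed workload, data-independent noise does essentially no better than a Gaussian factorization mechanism [7].
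- One-round robust shuffle protocols need $\Omega(\sqrt k)$ records for selection and $\Omega(2^{d/2})$ for agnostic parity learning [8].
- Selection is also subject to lower bounds when aggregates are perturbed by Gaussian noise [9].

Steinke asked whether noise addition can replace the exponential mechanism [10]. The positive answer of Leeman and Manurangsi [11] uses general low-sensitivity queries, which need not be sums. These results leave the following question unresolved.

> *Can adaptively chosen sums, with data-independent noise calibrated to their sensitivity, learn everything that can be learned privately?*

There are two obstacles. (1) *Linearity:* each query handles the records separately, whereas solving a linear system, say, combines many of them. (2) *Obliviousness:* the noise sees neither the data nor the queries, and it must protect the records whatever queries are asked.

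We overcome both with a recursive identity. Using only noisy counts, the analyst computes $f(x)\oplus\Phi(z)$. Here $f$ is any Boolean function of a group of records, and $\Phi$ is a fixed function of the noise $z$. Because $\Phi$ depends on the noise alone, a noisy copy of it can be placed in a later noise coordinate. The analyst reads that coordinate and obtains a noisy copy of $f(x)$.

Our contributions are the following.

- We construct a data-independent noise distribution with the usual sensitivity-based privacy guarantee, under which counting queries simulate every private algorithm on i.i.d. data (Theorems 1–3).
- We give a polynomial-time parity learner in the real-valued, $\ell_2$-clipped model. Its noise is an arbitrarily small Lipschitz perturbation of independent Gaussians (Theorem 4).
- We prove that such a learner is impossible without adaptivity and, for counting queries, impossible with independent noise of any distribution (Theorem 5).

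## 2. Preliminaries

### 2.1 The Noisy-Sum Model

A dataset consists of records $x_1,\dots,x_n$ from a finite set $X$ with $|X|\ge2$. Two datasets are neighbors if they differ in one record. Let $\mathbb K$ be $\mathbb Z$ or $\mathbb R$.

Before the interaction, the curator draws $z\in\mathbb K^T$ from a public distribution, independently of everything else. At step $t=1,\dots,T$, the analyst chooses a $\mathbb K$-valued query $q_t$ and receives

$$v_t=\sum_{i=1}^n q_t(i,x_i;v_{<t})+z_t. \tag{1}$$

As in [2], a query may depend on the row index. It is a *counting query* if its values lie in $\{0,1\}$. The transcript $v$ and the analyst's coins are public.

An algorithm is $(\varepsilon,\delta)$-DP if its output laws $P,P'$ on neighbors satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. We write $\varepsilon$-DP when $\delta=0$. It is $\rho$-zCDP if the Rényi divergences satisfy $D_\alpha(P\|P')\le\alpha\rho$ for all $\alpha>1$. Every $\varepsilon$-DP algorithm is $\varepsilon^2/2$-zCDP [12].

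### 2.2 Additive Noise and Its Variants

**Independent noise.** For $p\in\{1,2\}$ and $\sigma>0$, let $\nu$ be the law on $\mathbb K$ with density or mass function proportional to $\exp(-|w|^p/(p\sigma^p))$. This is the Laplace law for $p=1$ and the Gaussian law for $p=2$. The classical mechanisms take $z=w$, where the $w_t$ are i.i.d. with law $\nu$.

**Feedback noise.** More generally, let

$$z_t=w_t+F_t(z_1,\dots,z_{t-1}) \tag{2}$$

for fixed $\mathbb K$-valued functions $F_t$. Linear $F$ gives correlated noise of the kind used in DP-FTRL [4]. We use a nonlinear $F$.

### 2.3 Masked Multiplication

Suppose $U_1=A_1+\gamma_1$ and $U_2=A_2+\gamma_2$ are masked values in a ring of characteristic two. Beaver's multiplication protocol [13] rests on the identity

$$U_1U_2+U_1A_2+A_1U_2=A_1A_2+\gamma_1\gamma_2. \tag{3}$$

In secure computation, the parties who hold the masks handle the cross terms after seeing $U_1$ and $U_2$. Noise drawn in advance cannot do this. The cross terms will have to come from further queries.

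## 3. Theoretical Analysis of Feedback Noise

This section constructs the noise and states its two main properties. All proofs are in the Appendix.

### 3.1 Standing Assumptions

**Assumption 1** (Clipping). There is a bound $C\ge1$ such that, for every $i$, $x$, $v$ and every value of the analyst's coins,

$$\big\|(q_t(i,x;v_{<t}))_{t\le T}\big\|_p\le C.$$

**Assumption 2** (Privacy range). $0<\varepsilon\le1$.

We call a noise distribution **$\varepsilon$-calibrated** if, for *every* analyst satisfying Assumption 1, the full transcript is $\varepsilon$-DP when $p=1$ and $\varepsilon^2/2$-zCDP when $p=2$.

### 3.2 Theoretical Tool: Nested Masks

Let $\mathcal R$ be a finite ring with identity and characteristic two. A *linear statistic* is a function $S(x)=\sum_i s_i(x_i)$ with $s_i:X\to\mathcal R$. Fix a *dictionary* $e_1,\dots,e_K\in\mathcal R$ such that every ring element is a sum of at most $h$ distinct dictionary elements.

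**Step 1: Masking one statistic.** Write $s_i(x_i)=\sum_j c_{ij}e_j$, with $c_{ij}\in\{0,1\}$ and at most $h$ ones for each $i$. Zero is represented by the empty sum. To *probe* $S$, the analyst asks the $K$ counting queries $\sum_i c_{ij}$. Indexing their answers and noise by $j$, it computes

$$\sum_j(\lfloor v_j\rfloor \bmod 2)\,e_j=S(x)+\xi,\qquad \xi:=\sum_j(\lfloor z_j\rfloor \bmod 2)\,e_j. \tag{4}$$

**Step 2: Masking a product.** Let $L$ be a power of two. Multiplying a linear statistic on either side by a public ring element gives another linear statistic. The cross terms in (3) can therefore be obtained recursively.

> **Algorithm 1:** $\mathrm{Mask}(S_1,\dots,S_L)$
>
> 1. If $L=1$, probe $S_1$ and return the result.
> 2. $U_1\leftarrow\mathrm{Mask}(S_1,\dots,S_{L/2})$.
> 3. $U_2\leftarrow\mathrm{Mask}(S_{L/2+1},\dots,S_L)$.
> 4. $U_3\leftarrow\mathrm{Mask}(U_1S_{L/2+1},S_{L/2+2},\dots,S_L)$.
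> 5. $U_4\leftarrow\mathrm{Mask}(S_1,\dots,S_{L/2-1},S_{L/2}U_2)$.
> 6. Return $U_1U_2+U_3+U_4$.

The algorithm makes $L^2$ probes, hence $N=KL^2$ queries. Let $\boldsymbol\xi\in\mathcal R^{L^2}$ list the masks in (4), and let $\boldsymbol\xi^1,\dots,\boldsymbol\xi^4$ be its four consecutive quarters. Define

$$\Gamma_1(\xi)=\xi,\qquad \Gamma_L(\boldsymbol\xi)=\Gamma_{L/2}(\boldsymbol\xi^1)\Gamma_{L/2}(\boldsymbol\xi^2)+\Gamma_{L/2}(\boldsymbol\xi^3)+\Gamma_{L/2}(\boldsymbol\xi^4). \tag{5}$$

Lemma 6 shows that Algorithm 1 returns $S_1(x)\cdots S_L(x)+\Gamma_L(\boldsymbol\xi)$. The second term involves neither the data nor the queries.

**Step 3: Feeding the mask back.** Fix an additive map $\pi:\mathcal R\to\mathbb F_2$. For $z\in\mathbb K^N$, put $\Phi(z)=\pi(\Gamma_L(\boldsymbol\xi))$.

Divide time into *blocks* of $N+1$ steps. Within each block, the noise is

$$z_t=w_t\quad(t\le N),\qquad z_{N+1}=w_{N+1}+a(z_{\le N})\,(-1)^{\Phi(z_{\le N})}. \tag{6}$$

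The amplitude $a$ and an associated constant $\kappa$ are chosen as follows.

- If $\mathbb K=\mathbb Z$, take $a\equiv1$ and $\kappa=2$.
- If $\mathbb K=\mathbb R$, take any $\kappa\in(0,2]$ and $a(z)=\kappa\min_{t\le N}\operatorname{dist}(z_t,\mathbb Z)$.

The analyst runs Algorithm 1 on the first $N$ steps and gets $U$. It then asks the zero query and records the *readout*

$$r=(-1)^{\pi(U)}v_{N+1}. \tag{7}$$

### 3.3 Privacy and Expressive Power

**Theorem 1** (Privacy). *For any number of blocks, the noise (6) with $\sigma=2(1+\kappa)C/\varepsilon$ is $\varepsilon$-calibrated.*

**Remark 1** (Cost of feedback). The usual calibration of independent noise is $\sigma=2C/\varepsilon$. Feedback costs a factor of $3$ over the integers and a factor arbitrarily close to $1$ over the reals. The guarantee does not assume that the analyst follows Algorithm 1.

A *matrix program* of width $W$ and length $L$ for $f$ is a representation $f(x)=(S_1(x)\cdots S_L(x))_{11}$, where the $S_j$ are linear statistics with values in $\mathbb F_2^{W\times W}$. By padding with identity matrices, we take $L$ to be a power of two.

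**Theorem 2** (One block evaluates a function of a group). *Let $f:X^m\to\{0,1\}$ and $\sigma\ge1$. In each case below, one block of counting queries on a group $x\in X^m$ yields*

$$r=a\,(-1)^{f(x)}+w',$$

*where $a\in[0,1]$, $w'\sim\nu$, and $a,w',x$ are independent. Records outside the group contribute nothing.*

1. *Suppose $\mathbb K=\mathbb Z$ and $m$ is a power of two. Then $f$ may be arbitrary, $a=1$, and each record contributes at most $m$ ones. The feedback function depends only on $|X|$ and $m$.*
2. *Suppose $\mathbb K\in\{\mathbb Z,\mathbb R\}$ and $f$ has a matrix program of width $W$ and length $L$. Then $N=W^2L^2$, $\mathbb E a\ge\kappa/(16N)$, and each record contributes at most $N$ ones. The feedback function depends only on $W,L,\kappa$. It and Algorithm 1 use $\mathrm{poly}(W,L)$ operations.*

**Remark 2** (Why the theorems are compatible). Given the first $N$ answers, $\Phi(z)=\pi(U)\oplus f(x)$ is a complicated function of the data. It is still only one bit, and $w_{N+1}$ protects it. A record affects this bit only in blocks to which it contributes.

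## 4. From Group Functions to Private Learners

### 4.1 Simulating an Arbitrary Private Algorithm

**Theorem 3** (Universality). *Let $\mathbb K=\mathbb Z$, $p\in\{1,2\}$, $n_0,\ell\ge1$ and $\eta\in(0,1/2)$. Let $m$ be the least power of two with $m\ge10^4n_0^2/\eta^2$, and set $C=m^{1/p}$. There are an $\varepsilon$-calibrated noise distribution and a sample size*

$$n=O\!\left(\frac{m^{1+2/p}\,\ell\log(\ell/\eta)}{\varepsilon^2}\right)$$

*with the following property. Let $\mathcal A:X^{n_0}\to\{0,1\}^\ell$ be any $(1,\delta)$-DP algorithm with $\delta\le10^{-4}\eta^2/n_0$. Then some analyst, using only counting queries and satisfying Assumption 1, achieves*

$$\mathrm{TV}\big(\text{analyst's output on }D^n,\ \mathcal A(D^{n_0})\big)\le\eta$$

*for every distribution $D$ on $X$.*

**Remark 3** (Consequences). The noise does not depend on $\mathcal A$, so one curator serves all learners of the given size. Taking $\mathcal A$ to be the exponential mechanism [5, 6] gives agnostic learning of any finite class $H$ to excess error $\alpha$ from $\mathrm{poly}(\log|H|,1/\alpha,1/\varepsilon)$ records. In the same way, selection among $k$ attributes takes $\mathrm{poly}(\log k,1/\alpha,1/\varepsilon)$ records. Conversely, every protocol with calibrated noise is private. The two models are therefore polynomially equivalent in sample complexity for statistical tasks with polynomial output length.

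**Remark 4** (Scope). Theorem 3 concerns sample complexity. For an arbitrary $\mathcal A$, it uses a number of queries doubly exponential in $m\log|X|$. The construction is efficient when the group functions have small matrix programs, as in the next result.

### 4.2 Learning Parities in Polynomial Time

For $s\in\mathbb F_2^d$, let $D_s$ be the law of $(b,\langle s,b\rangle)$ with $b$ uniform on $\mathbb F_2^d$. A protocol *learns parities* if, for every $s$, it outputs $s$ with probability at least $2/3$ on data from $D_s^n$.

**Theorem 4** (Efficient parity learning). *Let $p\in\{1,2\}$. Let $\mathbb K=\mathbb Z$ with $\kappa=2$, or $\mathbb K=\mathbb R$ with any $\kappa\in(0,2]$. There is an $\varepsilon$-calibrated noise of the form (6) under which counting queries learn parities. The parameters $n,T,C$ and the running time are all $\mathrm{poly}(d,1/\varepsilon,1/\kappa)$.*

**Remark 5** (Nearly Gaussian noise). For $\mathbb K=\mathbb R$ and $p=2$, privacy holds for arbitrary real queries with bounded total $\ell_2$ contribution, including clipped gradients. The noise differs from an independent Gaussian sequence by at most $\kappa/2$ in every coordinate.

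### 4.3 Both Ingredients Are Necessary

**Theorem 5** (Lower bounds). *Suppose a protocol with $\varepsilon$-calibrated noise learns parities.*

1. *If its queries are nonadaptive, then $n=\Omega(2^{d/2})$.*
2. *If its queries are integer-valued and $z_1,\dots,z_T$ are independent, with arbitrary laws, then $\max\{n,T,C\}=2^{\Omega(\sqrt{d\log d})}$.*

For counting queries one may always take $C\le T$. Table 1 summarizes this case.

**Table 1.** Learning $d$-bit parities from counting queries, for constant $\varepsilon$.

| Queries | Calibrated noise | Records plus queries |
|---|---|---|
| Nonadaptive | Arbitrary | $\Omega(2^{d/2})$ |
| Adaptive | Independent, arbitrary laws | $2^{\Omega(\sqrt{d\log d})}$ |
| Adaptive | Feedback noise (6) | $\mathrm{poly}(d)$ |

## 5. Related Work

**Noisy sums and their limits.** Noisy sums can simulate statistical query algorithms [2], and general private learners are strictly stronger than statistical queries [6]. The limitations in [7, 8, 9] restrict either the interaction or the noise. Our results show that data independence and calibration alone cannot yield superpolynomial separations in sample complexity for such tasks. Theorem 5(1) is a short adaptation of the hybrid argument of Cheu and Ullman [8], included for comparison. Theorem 5(2) adds a truncation argument to handle repeated, adaptive use of the records.

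**Universality through other interfaces.** Leeman and Manurangsi [11] keep the noise Gaussian and allow nonlinear queries. Their selection bound is nearly optimal and holds for worst-case data, whereas ours loses polynomial factors and assumes i.i.d. data. Two-round shuffle protocols can run general secure computation [14]. Their privacy comes from the particular protocol and the participants' secrets, whereas ours holds for every clipped query sequence. Abbe et al. [15] prove that nonprivate gradient descent is universal when its precision suffices to extract individual records.

**Computing with masks.** Identity (3) is Beaver's [13]. Cancelling unknown register contents through four recursive calls goes back to Ben-Or and Cleve [16] and underlies catalytic computation [17]. In Algorithm 1 every call introduces a fresh mask that cannot be cancelled. The masks are instead collected into a function of the noise alone.

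**Stability and aggregation.** Theorem 2 answers $m$-wise statistical queries, which were studied by Feldman and Ghazi [18]. To pass from these to Theorem 3, we use subsample-and-aggregate [19] and the conversion from privacy to replicability of Bun et al. [20]. Lemma 7 is a version of that conversion, and we include a direct proof.

## 6. Conclusion

Adaptive counting queries with calibrated, data-independent noise can simulate every private learner with polynomial sample overhead. One bit of feedback per block of noise suffices, and for parities no independent noise can match it with polynomial resources. The polynomials are large, and we make no claim of practicality. We do not know whether the simulation extends to worst-case datasets, or whether Theorem 2 can be made efficient for all polynomial-size circuits.

## Appendix A. Detailed Proofs

### A.1 Technical Results

We use four known facts.

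**Lemma 1** (Base noise; see [21] for the discrete Gaussian). *The law $\nu$ is symmetric and has variance at most $2\sigma^2$. If $p=2$, then for all $\theta\in\mathbb K$ and $\alpha>1$,*

$$\mathbb E_{w\sim\nu}\left(\frac{\nu(w)}{\nu(w+\theta)}\right)^{\alpha-1}\le \exp\frac{\alpha(\alpha-1)\theta^2}{2\sigma^2}.$$

**Lemma 2** (Median of means). *The mean of a distribution with variance at most $V$ can be estimated with error less than $\gamma$, with probability $1-\beta$, from $O((1+V/\gamma^2)\log(2/\beta))$ independent samples.*

**Lemma 3** (Correlated sampling; see [22]). *For a finite set $Y$, there is a random map $\omega$ from distributions on $Y$ to $Y$ such that, for all $P$ and $Q$, $\omega(P)\sim P$ and $\Pr[\omega(P)\ne\omega(Q)]\le2\,\mathrm{TV}(P,Q)$.*

**Lemma 4** (Determinants [23]). *The determinant of $B\in\mathbb F_2^{d\times d}$ is the $(1,1)$ entry of a product of $\mathrm{poly}(d)$ square matrices of dimension $\mathrm{poly}(d)$, whose entries are affine functions of the entries of $B$. This representation can be constructed in polynomial time.*

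### A.2 Proof of Theorem 1

**Lemma 5.** *Write (6) in the form (2). Then $\|F(z)-F(z')\|_p\le\kappa\|z-z'\|_p$ for all $z,z'\in\mathbb K^T$.*

*Proof.* Let $\Psi=a\,(-1)^\Phi$. Each block has one nonzero component of $F$, namely $\Psi$ applied to its first $N$ coordinates. Since blocks are disjoint, it suffices to prove $|\Psi(z)-\Psi(z')|\le\kappa\|z-z'\|_\infty$ on $\mathbb K^N$.

Over $\mathbb Z$, the left side is at most $2$, and distinct points are at distance at least $1$.

Over $\mathbb R$, first suppose $\lfloor z\rfloor=\lfloor z'\rfloor$. Then $\Phi(z)=\Phi(z')$, and $a$ is $\kappa$-Lipschitz in $\ell_\infty$. Otherwise an integer lies between $z_t$ and $z'_t$ for some $t$. In that case $|\Psi(z)-\Psi(z')|\le a(z)+a(z')\le\kappa|z_t-z'_t|$. ∎

*Proof of Theorem 1.* Fix the analyst's coins and neighboring datasets $x,x'$. A transcript $v$ and a dataset determine $z$ through (1), and then $w=z-F(z)$. Let $(z,w)$ and $(z',w')$ correspond to $x$ and $x'$ for the same $v$. By the chain rule, the transcript densities are

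$$P_x(v)=\prod_t\nu(w_t),\qquad P_{x'}(v)=\prod_t\nu(w'_t).$$

Put $\theta=w'-w$. Each $\theta_t$ lies in $\mathbb K$ and depends only on $v_{<t}$. Assumption 1 gives $\|z-z'\|_p\le2C$, so Lemma 5 gives

$$\|\theta\|_p\le2(1+\kappa)C=\varepsilon\sigma.$$

If $p=1$, then $|\log(P_x(v)/P_{x'}(v))|\le\|\theta\|_1/\sigma\le\varepsilon$.

If $p=2$, Lemma 1 shows that

$$\prod_{j\le t}\left(\frac{\nu(w_j)}{\nu(w_j+\theta_j)}\right)^{\alpha-1}\exp\left(-\frac{\alpha(\alpha-1)\theta_j^2}{2\sigma^2}\right)$$

is a supermartingale under $P_x$ with initial value $1$. Hence $\mathbb E_{P_x}(P_x/P_{x'})^{\alpha-1}\le e^{\alpha(\alpha-1)\varepsilon^2/2}$, which says $D_\alpha(P_x\|P_{x'})\le\alpha\varepsilon^2/2$. ∎

### A.3 Proof of Theorem 2

**Lemma 6.** *For every dataset and every noise vector, Algorithm 1 returns $S_1(x)\cdots S_L(x)+\Gamma_L(\boldsymbol\xi)$. Its probes consist of $L$ probes for each index $j$, each of the form $VS_jV'$ with $V,V'\in\mathcal R$ determined by earlier answers.*

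*Proof.* We use induction on $L$. The case $L=1$ is (4).

For $L>1$, let $A_1$ and $A_2$ be the products of the first and second halves, evaluated at $x$. Put $\gamma_j=\Gamma_{L/2}(\boldsymbol\xi^j)$. The induction hypothesis is a pointwise identity for all linear statistics, so it also applies to statistics chosen from earlier answers. It gives

$$U_1=A_1+\gamma_1,\quad U_2=A_2+\gamma_2,\quad U_3=U_1A_2+\gamma_3,\quad U_4=A_1U_2+\gamma_4.$$

Expanding $\gamma_1\gamma_2=(U_1+A_1)(U_2+A_2)$ proves (3) without using commutativity. Therefore

$$U_1U_2+U_3+U_4=A_1A_2+\gamma_1\gamma_2+\gamma_3+\gamma_4=A_1A_2+\Gamma_L(\boldsymbol\xi).$$

Each index occurs in two of the four calls, so it is probed $2\cdot L/2=L$ times. ∎

*Proof of Theorem 2.* Suppose first that we have a representation $f(x)=\pi(S_1(x)\cdots S_L(x))$. Lemma 6 gives $\pi(U)=f(x)\oplus\Phi(z_{\le N})$. By (6) and (7),

$$r=a(w_{\le N})\,(-1)^{f(x)}+(-1)^{\pi(U)}w_{N+1}.$$

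The variable $w_{N+1}$ is symmetric and independent of $(x,w_{\le N})$. Hence the last term has law $\nu$ and is independent of $(x,w_{\le N})$. Since $x$ and $w_{\le N}$ are also independent, the readout has the claimed form. It remains to choose the representation.

*Case 1.* Let $\mathcal R$ be the ring of functions $X^m\to\mathbb F_2$ with pointwise operations, and let $\pi(g)=\sum_y g(y)$. Take $L=m$ and

$$S_1(x)(y)=f(y)\,\mathbf 1\{y_1=x_1\},\qquad S_j(x)(y)=\mathbf 1\{y_j=x_j\}\quad(j\ge2).$$

Their product is $y\mapsto f(y)\mathbf 1\{y=x\}$, which $\pi$ maps to $f(x)$.

Use all of $\mathcal R$ as the dictionary, so that $h=1$. Only record $j$ contributes to a probe of $VS_jV'$, and it contributes at most a single one. By Lemma 6 its total is at most $m$. None of $\mathcal R$, $\pi$, $L$ or the dictionary depends on $f$.

*Case 2.* Let $\mathcal R=\mathbb F_2^{W\times W}$, let $\pi$ extract the $(1,1)$ entry, and use the standard basis as the dictionary. Then $N=W^2L^2$, which also bounds the number of ones per record. Algorithm 1 and recursion (5) each use $O(L^2)$ ring operations.

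Over $\mathbb Z$ we have $a=1$. Over $\mathbb R$, the density $\nu$ is unimodal and bounded by $1$, so $\sum_{j\in\mathbb Z}\nu(w+j)\le2$ for every $w$. Thus

$$\Pr\big[\operatorname{dist}(w_t,\mathbb Z)\le 1/(8N)\big]\le 1/(2N).$$

By a union bound, $a\ge\kappa/(8N)$ with probability at least $1/2$. Hence $\mathbb Ea\ge\kappa/(16N)$. ∎

### A.4 Proof of Theorem 3

For $x\in X^m$, let $P_x$ now denote the law of $\mathcal A(x_{I_1},\dots,x_{I_{n_0}})$, where $I$ is a uniformly random tuple of distinct indices. Let $\bar P=\mathbb E_{x\sim D^m}P_x$. This is the law of $\mathcal A(D^{n_0})$.

**Lemma 7.** *If $m>n_0$ and $\mathcal A$ is $(1,\delta)$-DP, then*

$$\mathbb E_{x\sim D^m}\mathrm{TV}(P_x,\bar P)\le\sqrt{2V},\qquad V:=9n_0^2/m+3n_0\delta.$$

*Proof.* Fix $x$ and an index $i$, and let $\lambda=n_0/m$. Write $P_x=(1-\lambda)P^0+\lambda P^1$, where $P^0$ is conditioned on $i\notin I$ and $P^1$ on $i\in I$. The law $P^0$ does not depend on $x_i$.

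Take a uniform tuple containing $i$ and replace $i$ by a uniform unused index. The result is a uniform tuple avoiding $i$, and the two inputs to $\mathcal A$ differ in at most one record. Privacy therefore gives

$$\sum_y\big(P^1(y)-eP^0(y)\big)_+\le\delta.$$

We bound $(\sqrt{P_x(y)}-\sqrt{P^0(y)})^2$ in two cases.

- If $P^1(y)\le4P^0(y)$, then $|P_x(y)-P^0(y)|\le3\lambda P^0(y)$. The quantity is at most $9\lambda^2P^0(y)$.
- Otherwise it is at most $\lambda(P^1(y)-P^0(y))\le3\lambda(P^1(y)-eP^0(y))$.

Summing over $y$ gives $\|\sqrt{P_x}-\sqrt{P^0}\|_2^2\le9\lambda^2+3\lambda\delta$.

The Efron–Stein inequality states that $\operatorname{Var}g\le\sum_i\mathbb E(g-g_i)^2$ for a function $g$ of independent variables, whenever $g_i$ does not depend on the $i$-th variable. Applying it for each $y$ gives

$$\sum_y\operatorname{Var}\sqrt{P_x(y)}\le m(9\lambda^2+3\lambda\delta)=V.$$

Let $x'$ be an independent copy of $x$. By convexity and the inequality $\mathrm{TV}(P,Q)\le\|\sqrt P-\sqrt Q\|_2$,

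$$\mathbb E\,\mathrm{TV}(P_x,\bar P)\le\mathbb E\,\mathrm{TV}(P_x,P_{x'})\le\Big(\mathbb E\big\|\sqrt{P_x}-\sqrt{P_{x'}}\big\|_2^2\Big)^{1/2}\le\sqrt{2V}.\qquad∎$$

*Proof of Theorem 3.* Use the noise of Theorem 2(1) with $\sigma=6m^{1/p}/\varepsilon$. It is $\varepsilon$-calibrated by Theorem 1. Each block receives its own group of $m$ records, so Assumption 1 holds with $C=m^{1/p}$.

The analyst draws $\omega$ from Lemma 3 and defines $f_j(x)$ to be the $j$-th bit of $\omega(P_x)$. These functions do not depend on $D$. For the analysis, put $y^*=\omega(\bar P)$, which has law $\bar P$. Lemmas 3 and 7 give

$$\Pr_{\omega,x}[\omega(P_x)\ne y^*]\le2\sqrt{2V}.$$

Call $\omega$ *good* if $\Pr_x[\omega(P_x)\ne y^*]\le1/4$. Our choices of $m$ and $\delta$ give $V\le0.0012\,\eta^2$. By Markov's inequality, $\omega$ fails to be good with probability at most $8\sqrt{2V}<\eta/2$.

Fix a good $\omega$. By Theorem 2, readouts for $f_j$ from different blocks are i.i.d. with variance at most $1+2\sigma^2$. Their mean has sign $(-1)^{y_j^*}$ and magnitude at least $1/2$. By Lemma 2, $O(\sigma^2\log(\ell/\eta))$ blocks determine this sign with failure probability at most $\eta/(2\ell)$.

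Doing this for all $\ell$ bits, the analyst outputs $y^*$ with overall probability at least $1-\eta$. This proves the total variation bound. The number of records is $O(m\ell\sigma^2\log(\ell/\eta))$, as claimed, and the number of blocks does not depend on $\mathcal A$. ∎

### A.5 Proof of Theorem 4

Use groups of $d$ records. Write a group as $(B,y)$, where record $i$ supplies row $i$ of $B\in\mathbb F_2^{d\times d}$ and entry $i$ of $y$. For $j\le d$ and $c\in\mathbb F_2$, let $f_{j,c}$ be the determinant of $B$ after its $j$-th column $B_j$ is replaced by $y+cB_j$.

Each entry of this matrix depends on one record. An affine function of the entries is therefore a linear statistic, with the constant term assigned to the group's first record. By Lemma 4, all the $f_{j,c}$ have matrix programs of a common polynomial width and length.

Apply Theorem 2(2), with a fresh group for each block and

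$$N=\mathrm{poly}(d),\qquad C=N^{1/p},\qquad \sigma=2(1+\kappa)C/\varepsilon.$$

Assumption 1 holds, and the noise is $\varepsilon$-calibrated by Theorem 1.

Under $D_s$ we have $y=Bs$, so $f_{j,c}=(s_j+c)\det B$. Moreover,

$$\Pr[\det B=1]=\prod_{i=1}^d(1-2^{-i})>1/4.$$

Let $\bar a=\mathbb Ea\ge\kappa/(16N)$. The mean readout equals $\bar a$ when $c=s_j$, and is less than $\bar a/2$ when $c\ne s_j$.

Estimate all $2d$ means with error less than $\kappa/(64N)$. For each $j$, output the $c$ with the larger estimate. By Lemma 2 and a union bound, this recovers $s$ with probability at least $2/3$ using $O(d\sigma^2N^2\kappa^{-2}\log(2d))$ blocks. Each block uses $d$ records, $N+1$ queries and polynomial time. ∎

### A.6 Proof of Theorem 5

**Lemma 8.** *Let $\psi_1,\dots,\psi_T$ be martingale differences whose conditional variances $c_t$ satisfy $\sum_tc_t\le2$ almost surely. Their $j$-th elementary symmetric polynomial $Y_j$ satisfies $\mathbb EY_j^2\le2^j/j!$.*

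*Proof.* Let $Y_{i,t}$ be the $i$-th elementary symmetric polynomial of $\psi_1,\dots,\psi_t$, with $Y_{0,t}=1$. For $i\ge1$ we have $Y_{i,t}=Y_{i,t-1}+\psi_tY_{i-1,t-1}$, so

$$\mathbb E_{t-1}Y_{i,t}^2=Y_{i,t-1}^2+c_tY_{i-1,t-1}^2.$$

The quantity $R_t=2-\sum_{u\le t}c_u$ is nonnegative and known at time $t-1$. For every integer $l\ge1$, the binomial theorem gives

$$\frac{R_t^l}{l!}+c_t\frac{R_t^{l-1}}{(l-1)!}\le\frac{R_{t-1}^l}{l!}.$$

It follows that $\sum_{i=0}^jY_{i,t}^2R_t^{j-i}/(j-i)!$ is a supermartingale. It starts at $2^j/j!$, and its final value is at least $Y_j^2$. ∎

*Proof of Theorem 5.* We bound the success probability for uniform $s$, so we may fix the analyst's coins.

Let $\mathcal U$ be uniform on $X=\mathbb F_2^d\times\mathbb F_2$, and put $\chi_s(b,y)=(-1)^{y+\langle s,b\rangle}$. The law $D_s$ has density $1+\chi_s$ with respect to $\mathcal U$. The $\chi_s$ are orthonormal, so every function $g$ satisfies

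$$\mathbb E_s\big(\mathbb E_{\mathcal U}[\chi_sg]\big)^2\le2^{-d}\,\mathbb E_{\mathcal U}g^2. \tag{8}$$

Let $H_i$ be the transcript law when the first $i$ records come from $D_s$ and the others from $\mathcal U$. The law $H_0$ does not depend on $s$.

For a fixed $q\in\mathbb K^T$ with $\|q\|_p\le C$, consider an analyst for which one record contributes either $q$ or $0$, according to its value, and all others contribute $0$. Calibration implies

$$D_2\big(\mathrm{Law}(z+q)\,\|\,\mathrm{Law}(z)\big)\le\varepsilon^2\le1. \tag{9}$$

**Part 1.** Let $q(i,x)$ be the vector contributed by record $i$ when its value is $x$. Let $\mathcal L_x$ be the density of $z+q(i,x)$ with respect to $z$. The other records add an independent vector, so

$$\mathrm{TV}(H_i,H_{i-1})\le\tfrac12\mathbb E_z\big|\mathbb E_{x\sim\mathcal U}[\chi_s(x)\mathcal L_x(z)]\big|.$$

By (9), $\mathbb E_z\mathcal L_x^2\le e$. By (8) and Cauchy–Schwarz, the average of the right side over $s$ is at most $2^{-d/2}$. Summing over $i$, the success probability is at most $2^{-d}+n2^{-d/2}$.

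**Part 2.** For an integer $g$ with $|g|\le C$, let $1+\phi_{t,g}$ be the density of $z_t+g$ with respect to $z_t$. It exists by (9). We have $\mathbb E\phi_{t,g}=0$, $\mathbb E|\phi_{t,g}|\le2$ and $\phi_{t,0}=0$. Independence and (9) show that every integer vector $q$ with $\|q\|_p\le C$ satisfies

$$\sum_t\mathbb E\phi_{t,q_t}^2\le\prod_t\big(1+\mathbb E\phi_{t,q_t}^2\big)-1\le e-1<2. \tag{10}$$

*Changing one record.* Let $Q_i$ be the experiment in which records before $i$ come from $D_s$, records after $i$ come from $\mathcal U$, and record $i$ contributes nothing. Inserting a record $x$ at position $i$ shifts the conditional law of $v_t$ by $q_t(i,x;v_{<t})$. The joint law of the transcript and the other records then has density

$$\mathcal L_x=\prod_t\big(1+\phi_{t,q_t(i,x;v_{<t})}(z_t)\big)$$

with respect to $Q_i$. Here $z_t$ is $v_t$ minus the other records' contributions, which under $Q_i$ is the noise. For every set $E$ of transcripts,

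$$H_i(E)-H_{i-1}(E)=\mathbb E_{Q_i}\big[\mathbf 1_E\,\mathbb E_{x\sim\mathcal U}[\chi_s(x)\mathcal L_x]\big]. \tag{11}$$

Expand $\mathcal L_x=\sum_jY_j(x)$ by degree in the $\phi$'s, and fix an integer $k\ge7$.

*High degrees.* Under $Q_i$, the terms $\phi_{t,q_t(i,x;v_{<t})}(z_t)$ are martingale differences. By Assumption 1 and (10), their conditional variances sum to at most $2$. Lemma 8 gives, for every $x$,

$$\sum_{j>k}\mathbb E_{Q_i}|Y_j(x)|\le\sum_{j>k}\sqrt{2^j/j!}\le\sqrt{2^k/k!}. \tag{12}$$

*Low degrees.* A *pattern* $(J,g)$ consists of a set $J$ of at most $k$ time steps and a nonzero integer $g_t\in[-C,C]$ for each $t\in J$. Define

$$c_{i,J,g}(v,s)=\mathbb E_{x\sim\mathcal U}\Big[\chi_s(x)\prod_{t\in J}\mathbf 1\{q_t(i,x;v_{<t})=g_t\}\Big].$$

Then

$$\mathbb E_{x\sim\mathcal U}\Big[\chi_s(x)\sum_{j\le k}Y_j(x)\Big]=\sum_{(J,g)}c_{i,J,g}(v,s)\prod_{t\in J}\phi_{t,g_t}(z_t). \tag{13}$$

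By independence, $\mathbb E_{Q_i}\prod_{t\in J}|\phi_{t,g_t}(z_t)|\le2^{|J|}$. Also,

$$\sum_{(J,g)}2^{|J|}\le M:=(1+4CT)^k.$$

Let $G_s$ be the set of transcripts with $|c_{i,J,g}(v,s)|\le2^{-d/3}$ for every $i$ and every pattern. For each fixed $v$, inequality (8), Markov's inequality and a union bound give

$$\Pr_s[v\notin G_s]\le nM2^{-d/3}.$$

*Combining the bounds.* Let $E_s$ be the set of transcripts in $G_s$ whose output is not $s$. Since $H_0$ does not depend on $s$,

$$\mathbb E_sH_0(E_s)\ge1-2^{-d}-nM2^{-d/3}.$$

Because $E_s\subseteq G_s$, equations (11)–(13) give

$$|H_i(E_s)-H_{i-1}(E_s)|\le M2^{-d/3}+\sqrt{2^k/k!}.$$

Summing over $i$, the success probability is at most

$$1-\mathbb E_sH_n(E_s)\le2^{-d}+2nM2^{-d/3}+n\sqrt{2^k/k!}.$$

Take $k=\lceil\sqrt{d/\log_2d}\,\rceil$, and suppose that $n,T,C\le2^{\sqrt{d\log_2d}/7}$. Then

$$M\le2^{(2/7+o(1))d},\qquad \sqrt{2^k/k!}=2^{-(1/4-o(1))\sqrt{d\log_2d}}.$$

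Since $2/7<1/3$ and $1/7<1/4$, the success probability tends to zero. For all sufficiently large $d$, learning parities therefore requires $\max\{n,T,C\}>2^{\sqrt{d\log_2d}/7}$. ∎
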